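# Minimax Weight Learning for Absorbing MDPs that Outlive Their Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected lifetime $\tau$ of a good policy in an absorbing Markov decision process (MDP) can exceed the combined length of all recorded episodes. We study undiscounted off-policy evaluation in this regime, on general state spaces and with an unknown behavior policy. The process may move among several long-lived phases, each containing a known core set. Given a weight class and a value class that contain the truth, we estimate the return from $m$ truncated episodes with relative error $O(\alpha^{-1}\sqrt{\Lambda\ln N/m})$. Here $N$ counts the candidates, $\alpha$ measures the share of the return collected in each core, and $\Lambda$ is a coverage coefficient. For metastable processes, $\Lambda$ depends on the time spent in transitions between phases and not on the time spent waiting for them. The rate is minimax optimal in all four parameters. A second bound covers phases with arbitrarily different time scales. In an explicit example, $\Theta(\ln^2\tau)$ episodes of length two are necessary and sufficient, whereas minimax weight learning needs $\Omega(\tau^2)$.

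## 1. Introduction

Off-policy evaluation (OPE) asks for the expected return of a target policy when the available episodes were produced by another policy. Reweighting whole trajectories can make the variance exponential in the horizon. Marginalized importance sampling avoids this by reweighting single transitions (Liu et al., 2018), and minimax weight learning (MWL) fits the weights against a class of value functions (Uehara et al., 2020).

Li, Li and Wu (2023) brought MWL to absorbing MDPs. Their algorithm, MWLA, uses episodes truncated at a level $H$, because long episodes are expensive to observe. Its guarantee, however, is weakest when episodes are long. The truncation term is small only if $H$ exceeds the typical absorption time of the behavior policy. The constants also grow polynomially with an envelope of the two function classes. With unit rewards, this envelope is at least the expected lifetime $\tau$ of the target policy.

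In many applications $\tau$ is enormous. Examples are the time until a controller loses balance and the time until a maintained system fails. Such a process is *metastable*: it waits for a long time in one regime and then leaves it quickly. A less careful behavior policy can exhibit every step of these departures in short episodes. We ask whether such data determine the return when $mH\ll\tau$. There are two difficulties.

The first is scale. The true weight has mean $\tau$, and the true value function is of order $\tau$. The MWL loss multiplies the true weight by the increments of incorrect value functions. Its noise can then be of order $\tau^2/\sqrt m$, while the return is of order $\tau$.

The second is the presence of several regimes. Their values are unknown and depend on one another through very small transition rates. The process need not have a regeneration point, and the two classes need not contain any of the associated hitting probabilities.

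We overcome both difficulties by comparing candidates in pairs. Two candidates $(w_1,q_1)$ and $(w_2,q_2)$ are compared through $\min(w_1,w_2)(q_2-\rho q_1)_+$, where $\rho$ is chosen by a maximum principle. This function has small noise, yet it detects a relative disagreement about the return. The results are as follows.

- Theorem 4.1 bounds the relative error with no envelope on the classes and no truncation term. Theorem 4.2 gives a matching lower bound, which also shows that the cores cannot simply be dropped.
- Corollary 4.1 bounds the coverage coefficient of a metastable process independently of its lifetime.
- Theorem 4.4 treats arbitrary hierarchies of time scales when excursion weights are realizable.
- Theorem 6.1 shows that the improvement over MWLA can be exponential.

Section 2 fixes the setting, and Section 3 describes the algorithm. Section 4 states the error bounds, and Section 5 relates them to earlier work. Section 6 works out an example, and Section 7 concludes. The proofs are in the Appendix.

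## 2. Basic setting

The state and action spaces are measurable spaces, and $\xi$ is the absorbing state. Let $\mathcal X$ be the set of pairs $x=(s,a)$ with $s\ne\xi$. Rewards are nonnegative and bounded. The initial distribution $\mu$ and the target policy $\pi_e$ are known. The dynamics and the behavior policy $\pi_b$ are unknown. Write $T$ for the absorption time.

**Assumption 2.1.** $\sup_x\mathrm E_{x,\pi_e}T<\infty$.

The size of this supremum enters none of our general bounds. Put
$$\tau=\mathrm E_{\mu,\pi_e}T,\qquad Q(x)=\mathrm E_{x,\pi_e}\sum_{t<T}r_t,\qquad R=\mathrm E_{\mu,\pi_e}\sum_{t<T}r_t ,$$
and suppose that $R>0$. The occupancy measure $d_{\pi_e}(\cdot)=\mathrm E_{\mu,\pi_e}\sum_{t<T}\mathbf 1\{x_t\in\cdot\}$ has mass $\tau$. Accuracy is measured by the relative error
$$\operatorname{err}(\hat R,R)=\frac{|\hat R-R|}{\max(\hat R,R)}=1-e^{-|\ln(\hat R/R)|},$$
which satisfies the triangle inequality.

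For a bounded function $f$ on $\mathcal X$, let $f(s,\pi_e)$ be its average over $\pi_e(\cdot|s)$, with $f(\xi,\pi_e)=0$. Let $f(\mu)=\int f(s,\pi_e)\,\mu(ds)$. On a transition $z=(x,r,s')$ we abbreviate
$$f=f(x),\qquad f'=f(s',\pi_e),\qquad \delta_f=r+f'-f .$$

The data are $m$ independent episodes of $\pi_b$, truncated at a level $H\ge1$. For a function $F$ of a transition, define
$$\mathbb P_mF=\frac1{mH}\sum_{i=1}^m\sum_{t<T_i\wedge H}F(z^i_t),\qquad \mathbb PF=\mathrm E\,\mathbb P_mF .$$
The measure $\mathbb P$ has mass at most one. Let $\nu$ be its marginal on $\mathcal X$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb P)$. We assume that $d_{\pi_e}$ has a density $w^*$ with respect to $\nu$. Telescoping along a target episode gives the first identity below, and the Bellman equation gives the second:
$$\mathbb P[w^*(f'-f)]+f(\mu)=0\ \text{ for bounded }f,\qquad \mathrm E(\delta_Q\mid x)=0. \tag{2.1}$$

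**Remark 2.1.** Li et al. divide by the untruncated occupancy of $\pi_b$. We divide by the truncated occupancy, so (2.1) is exact. The level $H$ then matters only through coverage.

We are also given a partition of $\mathcal X$ into *phases* $\mathcal X_1,\dots,\mathcal X_k$, with a nonempty *core* $D_j\subseteq\mathcal X_j$ in each. A phase might be a stage of wear, and its core a set of ordinary operating conditions at that stage. For $k=1$, only one set of ordinary conditions is needed. Define
$$u_q(x)=\sup_{y\in D_j}|q(x)-q(y)|,\qquad x\in\mathcal X_j .$$

Finally, $\mathcal W$ and $\mathcal Q$ are finite classes of nonnegative functions on $\mathcal X$, and $N=|\mathcal W||\mathcal Q|$. Each $q\in\mathcal Q$ is bounded and satisfies $q(\mu)>0$ and $\sup_{D_j}q>0$ for every $j$.

## 3. Paired Minimax Weight Learning (PMWL)

The algorithm has parameters $\Lambda>0$, $\alpha\in(0,1]$ and $\ell>0$. Set
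$$\varepsilon=\sqrt{\Lambda\ell/m},\qquad \Gamma=\Lambda/\varepsilon .$$

An *entry* $(w,q,u,\sigma)$ consists of a weight, a value function, a bounded function $u\ge0$ and a scale $\sigma>0$. With the convention $1/0=\infty$, it determines
$$Y=\frac{w\,(r+|\delta_q|+u)}{\sigma},\qquad \tilde Y=\min(Y,\Gamma),\qquad \tilde w=\min(w,\Gamma\sigma/u).$$

Take two entries, indexed by $i=1,2$. Write $\delta_i=\delta_{q_i}$, $v=\min(\tilde w_1,\tilde w_2)$ and $Z=\tilde Y_1+\tilde Y_2$. A *comparison* of the entries consists of functions $\Delta,\lambda_1,\lambda_2$ of $x$ and a function $g$ of $z$ such that
$$0\le\Delta\le u_1/\sigma_1+u_2/\sigma_2,\qquad |\lambda_i|\le1/\sigma_i, \tag{3.1}$$
$$0\le g\le Z,\qquad g\le v\,(\Delta'-\Delta+\lambda_1\delta_1+\lambda_2\delta_2). \tag{3.2}$$

At each point we assign $\Delta$ to the entry with the smaller weight:
$$f_1=\Delta\mathbf 1\{\tilde w_1\le\tilde w_2\},\qquad f_2=\Delta-f_1,\qquad U_i=\tilde w_i(f_i'-f_i)+v\lambda_i\delta_i .$$
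Let $\phi_2$ be $U_2$ clipped to $[-2Z,2Z]$, and let $\phi_1=g-\phi_2$. The *loss* of entry $i$ is
$$\hat L_i=\mathbb P_m\phi_i+f_i(\mu).$$

**Theorem 3.1.** *Every comparison satisfies*
$$\hat L_1+\hat L_2=\Delta(\mu)+\mathbb P_mg .$$
*Moreover, $|\phi_i|\le3Z$ and $\phi_i\le U_i+(Y_i-\Gamma)_+$ on every transition, for $i=1,2$.*

The function $U_i$ combines the two residuals in (2.1) for entry $i$. A correct entry will therefore have a small loss. It remains to find comparisons for which the two losses have a large sum.

A *candidate* $\theta=(w,q)\in\mathcal W\times\mathcal Q$ is given the entry $(w,q,u_q,q(\mu))$. Put $\omega_j(\theta)=\inf_{D_j}\tilde w/q(\mu)$. The candidate *survives* if
$$\mathbb P_m\tilde Y^2\le3\Lambda\quad\text{and}\quad \mathbb P_m\big[\mathbf 1_{D_j}\min(\omega_j(\theta)r,\Gamma)\big]\ge\alpha/2\ \text{ for all }j. \tag{3.3}$$

Label any two candidates so that $R_1=q_1(\mu)\le R_2=q_2(\mu)$, breaking ties by a fixed rule. Let $j$ maximize $\inf_{D_j}q_2/\sup_{D_j}q_1$, and let $\rho$ be the larger of this maximum and $1$. With $M=\max(\rho R_1,R_2)$ and $A=\{q_2\ge\rho q_1\}$, set
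$$\begin{gathered}\Delta=\frac{(q_2-\rho q_1)_+}{M},\qquad \lambda_1=\frac{\rho\mathbf 1_A}{M},\qquad\lambda_2=-\frac{\mathbf 1_A}{M},\\ g=\frac{(\rho-1)R_1}{M}\,\mathbf 1_{D_j}\min\big(\omega_j(\theta_1)r,\ \omega_j(\theta_2)r,\ \Gamma\big).\end{gathered} \tag{3.4}$$

**Theorem 3.2.** *The functions (3.4) form a comparison. If both candidates survive, then*
$$\hat L_1+\hat L_2\ge\frac\alpha2\operatorname{err}(R_1,R_2).$$

PMWL selects the survivor $(\hat w,\hat q)$ whose largest loss against the other survivors is smallest. It returns $\hat R=\hat q(\mu)$. If no candidate survives, the selection is arbitrary.

## 4. Error bounds of the estimated return

**Assumption 4.1** (on a pair $(w,q)$).
$$\big\|w\,(r+|\delta_q|+u_q)\big\|_2^2\le\Lambda\,q(\mu)^2,\qquad \Big(\inf_{D_j}w\Big)\,\mathbb P[r\mathbf 1_{D_j}]\ge\alpha\,q(\mu)\ \text{ for all }j .$$

For the true pair, $w^*r$ is the summand of marginalized importance sampling, and $w^*\delta_Q$ is the doubly robust influence function. The remaining term $w^*u_Q$ involves only the variation of $Q$ within a phase.

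The second condition holds, for example, if $w^*$ varies by at most a factor of two on each core and each core yields a fraction $2\alpha$ of the return. It forces $k\le1/\alpha$.

**Theorem 4.1.** *Suppose that $(w^*,Q)\in\mathcal W\times\mathcal Q$ satisfies Assumption 4.1, and take $\ell=\ln((2N+k)/\beta)$. For every $m$ and $H$, with probability at least $1-\beta$,*
$$\operatorname{err}(\hat R,R)\le\frac{76}{\alpha}\sqrt{\frac{\Lambda\ln((2N+k)/\beta)}{m}} .$$

No moment condition is imposed on the other candidates. The rate cannot be improved, even with one phase and $H=2$.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Let $\Lambda\ge34$, $0<\alpha\le1/4$, $N\ge4$ and $m\ge1$. There is a family of instances with $k=1$ and $H=2$ that share $\mu$, $\pi_e$, the core, and classes with $|\mathcal W||\mathcal Q|\le N$. All of them satisfy the hypotheses of Theorem 4.1. For every estimator, on some instance,*
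$$\operatorname{err}(\hat R,R)\ge c\min\Big\{1,\ \frac1\alpha\sqrt{\frac{\Lambda\ln N}{m}}\Big\}$$
*with probability at least $1/4$.*

Letting $\alpha\to0$ shows that a bound on $\Lambda$ alone gives no uniform guarantee at any sample size.

We next explain why $\Lambda$ need not grow with $\tau$. Call a step taken from $\mathcal X_j$ *reactive* if, after this step, the target process is absorbed or enters another core before it next visits $D_j$. Let $d^{\rm re}$ be the occupancy measure of the reactive transitions, and let $L$ be its mass. Thus $L$ counts the steps of successful departures and ignores the waiting between them.

**Corollary 4.1.** *Suppose that rewards lie in $[0,1]$ and that, for some $B\ge1$, $K$ and $C$:*

1. *from every pair, the target reaches a core or is absorbed in expected time at most $B$;*
2. *$Q$ oscillates by at most $B$ on each core, and $Q\le KR$;*
3. *the densities of $d_{\pi_e}/\tau$ and $d^{\rm re}/L$ with respect to the data have second moments at most $C$ under $\mathbb P$.*

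*Then the true pair satisfies the first condition of Assumption 4.1 with*
$$\Lambda=16\,C\,(3B\tau/R+KL)^2 .$$
*In particular, with unit rewards and the other hypotheses of Theorem 4.1, relative error $\epsilon$ is attained with $O\big(C(B+KL)^2\ell/(\alpha\epsilon)^2\big)$ episodes, however large $\tau$ is.*

The oscillation bound holds if two target processes started in the same core can be coupled in expected time at most $B$. Condition 3 requires the behavior policy to explore the departures. On-policy data would generally not satisfy it with a moderate $C$.

Exact realizability can be relaxed.

**Theorem 4.3.** *Suppose that some $(w,q)\in\mathcal W\times\mathcal Q$ satisfies Assumption 4.1 and*
$$w\le w^*\le(1+\eta_w)w,\qquad \mathbb P\big[w\,|\mathrm E(\delta_q\mid x)|\big]\le\eta_q\,q(\mu),$$
*where $\eta_w\le1$. With $\ell$ as in Theorem 4.1 and probability at least $1-\beta$,*
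$$\operatorname{err}(\hat R,R)\le\alpha^{-1}\big(76\varepsilon+20\eta_w\sqrt\Lambda+6\eta_q\big).$$

**Remark 4.1.** This covers infinite classes through finite nets. Suppose that the true pair satisfies Assumption 4.1, and let $\eta\le1/4$. Take $w\le w^*\le(1+\eta)w$ and $\|q-Q\|_\infty\le\eta R/\|w^*\|_2$. By the triangle inequality, $(w,q)$ satisfies the assumption with $(8\Lambda,\alpha/2)$, and $\eta_q\le3\eta$. For Lipschitz parametric classes, the range of the parameters thus enters only through a logarithm.

So far each phase has had to carry a noticeable share of the return. The last result removes this requirement and needs no partition. In exchange, it uses single pairs as cores and one weight for each of them.

Fix *landmarks* $y_1,\dots,y_k\in\mathcal X$ with $Q(y_j)>0$, and suppose that the first pair of a target episode is always a landmark. An *excursion* from $y_j$ follows $\pi_e$ until the next visit to a landmark or absorption. Let $d_j$ be its occupancy measure, which includes the initial pair and excludes the final one.

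**Theorem 4.4.** *Suppose that $Q\in\mathcal Q$. Suppose also that, for each $j$, the class $\mathcal W$ contains a multiple $w^j$ of the density of $d_j$ with respect to $\nu$ such that*
$$Y^j=w^j\big(r+|\delta_Q|+|Q-Q(y_j)|\big)$$
*satisfies $\mathbb P[Y^j\mathbf 1\{x=y_j\}]\ge1$ and $\|Y^j\|_2^2\le\Lambda$. A variant of PMWL returns $\hat q$ such that, with probability at least $1-\beta$,*
$$\operatorname{err}(\hat q(\mu),R)\le\max_j\operatorname{err}\big(\hat q(y_j),Q(y_j)\big)\le1830\,k\sqrt{\frac{\Lambda\ln(5kN/\beta)}{m}} .$$

**Remark 4.2.** The first condition on $Y^j$ only fixes the scale of $w^j$. The second is local to one excursion. Neither restricts how often a landmark is visited or what share of the return it yields.

For instance, let every pair of a finite MDP with deterministic rewards be a landmark. Then $Y^j$ is supported on $\{x=y_j\}$. Scaling it to have mean one gives $\Lambda\le1/\min_z\mathbb P(z)$, where the minimum is over possible transitions. This holds whatever the time scales of the chain are. With fewer landmarks, $\Lambda$ can be large if the gains and losses of an excursion nearly cancel at its first step.

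## 5. Connections to related work

Realizability of one weight and one value function is the assumption behind MWL (Uehara et al., 2020), minimax value intervals (Jiang and Huang, 2020) and MWLA. The finite-sample analyses of these losses use bounds over the whole classes. With unit rewards, they give relative errors of order at least $\tau/\sqrt m$. Section 6 shows that MWLA really does incur this error. Nearly horizon-free tabular bounds (Ren et al., 2021) count complete episodes, so the amount of data still exceeds the horizon.

Van der Laan and Kallus (2026) show that realizability of the discounted occupancy ratio alone suffices. Their argument uses a contraction whose factor is the discount, so it weakens as the effective horizon grows. Selection by pairwise tests is classical (Birgé, 2006), and Xie and Jiang (2021) used it in batch reinforcement learning. Liu et al. (2025) and van der Laan et al. (2026) build discriminators for OPE from the candidates themselves. We take the tournament format from this literature. The new parts are the comparisons and their analysis at a scale free of $\tau$.

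The work closest in aim is Cheng and Weare (2024). They prove a central limit theorem for tabular least-squares temporal difference learning. Under connectivity assumptions, they bound its relative asymptotic variance by a polynomial in the number of states, even when the absorption time is exponential. Our bounds hold at finite sample sizes, allow general function classes, and do not involve the number of states.

Short trajectories are widely used to compute passage times in molecular dynamics (Thiede et al., 2019). Core sets (Schütte et al., 2011) and reactive trajectories (E and Vanden-Eijnden, 2006) come from that field. Regenerative importance sampling estimates long failure times using known likelihood ratios (Heidelberger, 1995). Theorem 4.4 is an analogue, under function approximation, of entrywise perturbation bounds for Markov chains (O'Cinneide, 1993).

Comparing solutions of a positive linear equation through convex functions is a familiar device; see Michel et al. (2005). Our lower bound couples an unknown behavior policy to the rewards, in the manner of Robins and Ritov (1997).

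## 6. A worked example

### 6.1. Setting

The states are $0,\dots,n-1$, with $n\ge2$, and level $n$ is identified with $\xi$. Episodes start at $0$, and every step has reward one. Action $\mathsf e$ moves up one level with probability $p\in[1/2,2/3]$ and otherwise returns to $0$. Action $\mathsf o$ moves to a uniformly chosen nonabsorbing state.

The target always takes $\mathsf e$, so $R=\tau=\sum_{i=1}^np^{-i}$ and $n\asymp\ln\tau$. The behavior policy picks each action with probability $1/2$, and $H=2$. There is one phase, with core $\{(0,\mathsf e)\}$.

In our notation, MWLA minimizes $\max_{q\in\mathcal Q}|\mathbb P_m[w(q'-q)]+q(\mu)|$ over $w\in\mathcal W$ and returns $\mathbb P_m[wr]$.

### 6.2. Results

**Theorem 6.1.**

1. *The true pair satisfies Assumption 4.1 with $\Lambda=288n^2$ and $\alpha=1/3$. For realizable classes, PMWL therefore attains relative error $\epsilon$ with $O(\epsilon^{-2}\ln^2\tau\,\ln(2N/\beta))$ episodes.*
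2. *Let $\epsilon\le1/3$ and $m\le n^2/(4\epsilon^2)$. There are two values of $p$ such that every estimator has, at one of them, relative error at least $\epsilon/6$ with probability at least $1/4$.*
3. *Let $p=1/2$ and $\mathcal W=\{0,w^*\}$. Let $\mathcal Q$ contain $Q$ and $R\mathbf 1\{s=0\}$, with $q(\mu)\le2R$ for all its members. If $128\le m\le\tau^2/8192$, then MWLA returns $0$ with probability at least $1/2$.*

## 7. Conclusions and discussions

An undiscounted return can be learned from far fewer transitions than a single target episode contains. The data must cover the ordinary operation of the process and the brief departures from it. Given the phases and their cores, the two function classes used by MWLA suffice, and Theorems 4.1 and 4.2 determine the minimax rate. Theorem 4.1 also yields finite-sample confidence intervals. By a union bound, it allows one to select a policy with nearly maximal return from a finite set of policies that each satisfy its hypotheses.

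The results are statistical. PMWL enumerates pairs of candidates, and it takes $\Lambda$ and $\alpha$ as inputs. Its bound is uniform in $H$ and does not exploit averaging within a long episode. An efficient implementation and the exact dependence on $H$ for Markov behavior policies remain open.

## Appendix A. Proof of Theorems in Section 3

### A.1. Proof of Theorem 3.1

The identity follows from $\phi_1+\phi_2=g$ and $f_1+f_2=\Delta$. The bound $|\phi_i|\le3Z$ follows from $0\le g\le Z$.

The function $f_i$ vanishes unless $\tilde w_i=v$, and $f_i'\ge0$. Therefore
$$\tilde w_1f_1+\tilde w_2f_2=v\Delta,\qquad \tilde w_1f_1'+\tilde w_2f_2'\ge v\Delta' .$$
With (3.2), this gives $U_1+U_2\ge g$.

Since $\tilde w_iu_i/\sigma_i\le\tilde Y_i$, condition (3.1) yields
$$\tilde w_if_i\le v\Delta\le Z\le2\Gamma \tag{A.1}$$
and
$$U_i\ge-v\Delta-\frac{v|\delta_i|}{\sigma_i}\ge-Y_i-\tilde Y_{3-i}=-Z-(Y_i-\Gamma)_+ .$$
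Thus $\max(U_i,-Z)\le U_i+(Y_i-\Gamma)_+$. The proof is completed by the two inequalities
$$\phi_2\le\max(U_2,-2Z)\le\max(U_2,-Z),$$
$$\phi_1\le\max(g-U_2,\ g-2Z)\le\max(U_1,-Z).\qquad\square$$

### A.2. Proof of Theorem 3.2

On any phase $\mathcal X_l$ we have $q_2\le\inf_{D_l}q_2+u_2$ and $q_1\ge\sup_{D_l}q_1-u_1$. The choice of $\rho$ then gives $q_2-\rho q_1\le u_2+\rho u_1$. Since $M\ge\rho R_1$ and $M\ge R_2$, condition (3.1) holds.

On $A$, we have $M\Delta=q_2-\rho q_1$ and $M\Delta'\ge q_2'-\rho q_1'$. Outside $A$, the functions $\Delta,\lambda_1,\lambda_2$ vanish and $\Delta'\ge0$. Hence
$$M(\Delta'-\Delta+\lambda_1\delta_1+\lambda_2\delta_2)\ge(\rho-1)r\mathbf 1_A .$$

If $\rho=1$, then $g=0$ and (3.2) holds. If $\rho>1$, then $D_j\subseteq A$, and $v\ge R_1\min_i\omega_j(\theta_i)$ on $D_j$. This proves the second part of (3.2). The first part follows from $g\le\tilde Y_1$.

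Finally, $\Delta(\mu)\ge(R_2-\rho R_1)_+/M$. Applying (3.3) to the candidate with the smaller $\omega_j$ gives $\mathbb P_mg\ge\alpha(\rho-1)R_1/(2M)$. Since $(R_2-\rho R_1)_++(\rho-1)R_1=M-R_1$, we obtain
$$\hat L_1+\hat L_2\ge\frac\alpha2\Big(1-\frac{R_1}M\Big)\ge\frac\alpha2\Big(1-\frac{R_1}{R_2}\Big).\qquad\square$$

## Appendix B. Proof of Theorems in Section 4

### B.1. Concentration

Let $F\le b$, where $b\ge0$. The episode average $H^{-1}\sum_{t<T\wedge H}F(z_t)$ is at most $b$, and its second moment is at most $\mathbb PF^2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, with probability at least $1-e^{-\ell}$,
$$\mathbb P_mF-\mathbb PF\le\sqrt{2\,\mathbb PF^2\,\ell/m}+b\ell/(3m). \tag{B.1}$$
We use the relations $\Gamma\ell/m=\varepsilon$, $\Gamma^2\ell/m=\Lambda$ and $(y-\Gamma)_+\le y^2/(4\Gamma)$.

**Lemma B.1.** *For a fixed entry, each of the following holds with probability at least $1-e^{-\ell}$.*

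*(a) If $\mathbb PY^2\le\Lambda$, then $\mathbb P_m\tilde Y^2\le3\Lambda$.*

*(b) If $\mathbb P\tilde Y^2>7\Lambda$, then $\mathbb P_m\tilde Y^2>3\Lambda$.*

*(c) If $\mathbb PY^2\le\Lambda$ and $F$ is fixed with $0\le F\le Y$, then $\mathbb P_m\min(F,\Gamma)\ge\mathbb PF-2\varepsilon$.*

**Proof.** Put $s=\mathbb P\tilde Y^2$, so that $\mathbb P\tilde Y^4\le\Gamma^2s$.

For (a), inequality (B.1) gives the upper bound $(1+\sqrt2+1/3)\Lambda$.

For (b), apply (B.1) to $-\tilde Y^2$ with $b=0$. This gives the lower bound $s-\sqrt{2s\Lambda}$, which exceeds $3\Lambda$ when $s>7\Lambda$.

For (c), clipping lowers the mean by at most $\varepsilon/4$, and the lower deviation is at most $\sqrt2\,\varepsilon$. $\square$

**Lemma B.2.** *Fix a comparison with $\mathbb PY_i^2\le\Lambda$ and $\mathbb P\tilde Y_{3-i}^2\le7\Lambda$. Suppose that*
$$\mathbb P[w_if_i']+f_i(\mu)\le(1+\eta_w)\mathbb P[w_if_i],\qquad \mathbb P\big[w_i|\mathrm E(\delta_i\mid x)|\big]\le\eta_q\sigma_i. \tag{B.2}$$
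*Then $\hat L_i\le19\varepsilon+5\eta_w\sqrt\Lambda+\eta_q$ with probability at least $1-e^{-\ell}$.*

**Proof.** Where $\tilde w_i<w_i$, we have $w_i/\tilde w_i\le Y_i/\Gamma$. By (A.1),
$$(w_i-\tilde w_i)f_i\le2(Y_i-\Gamma)_+,\qquad w_if_i\le2Y_i+\tilde Y_{3-i} .$$
Together with $\tilde w_i\le w_i$ and (B.2), this gives
$$\mathbb P[\tilde w_i(f_i'-f_i)]+f_i(\mu)\le2\,\mathbb P(Y_i-\Gamma)_++(2+\sqrt7)\,\eta_w\sqrt\Lambda .$$
The function $v\lambda_i$ depends only on $x$ and is bounded in absolute value by $w_i/\sigma_i$. Hence $\mathbb P[v\lambda_i\delta_i]\le\eta_q$. By Theorem 3.1,
$$\mathbb P\phi_i+f_i(\mu)\le\tfrac34\varepsilon+5\eta_w\sqrt\Lambda+\eta_q .$$
Moreover, $\phi_i\le6\Gamma$ and $\|\phi_i\|_2\le3(1+\sqrt7)\sqrt\Lambda$. The deviation in (B.1) is therefore at most $(3\sqrt2(1+\sqrt7)+2)\varepsilon<18\varepsilon$. $\square$

### B.2. Proof of Theorems 4.1 and 4.3

Theorem 4.1 is the case $\eta_w=\eta_q=0$ of Theorem 4.3. Let $\theta=(w,q)$ be the pair in the latter theorem. We may assume $\varepsilon\le\alpha/4$, since otherwise the bound exceeds one.

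We first show that passing from $w$ to $\tilde w$ does not change its infimum on a core. Put $\underline w=\inf_{D_j}w$, and let $o$ be the oscillation of $q$ on $D_j$. Assumption 4.1 gives
$$\alpha\le\mathbb P[Y\mathbf 1_{D_j}]\le\sqrt{\Lambda\nu(D_j)} .$$
On $D_j$ we have $o/2\le u_q\le o$. The bound $\mathbb PY^2\le\Lambda$ then implies
$$\frac{\underline w\,o}{q(\mu)}\le2\sqrt{\frac{\Lambda}{\nu(D_j)}}\le\frac{2\Lambda}\alpha\le\Gamma .$$
Thus $\tilde w\ge\underline w$ on $D_j$, and $\omega_j(\theta)=\underline w/q(\mu)$.

By (2.1), every bounded $f\ge0$ satisfies
$$\mathbb P[wf']+f(\mu)\le\mathbb P[w^*f]\le(1+\eta_w)\mathbb P[wf].$$
So (B.2) holds for $\theta$ in each of its comparisons. These comparisons do not depend on the data. Take a union bound over the following applications of the lemmas:

- Lemma B.1(a) for $\theta$;
- Lemma B.1(b) for every candidate;
- Lemma B.1(c) for $F=\omega_j(\theta)r\mathbf 1_{D_j}$, for every $j$;
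- Lemma B.2 for $\theta$ against every other candidate with $\mathbb P\tilde Y^2\le7\Lambda$.

There are at most $2N+k$ events. With probability at least $1-\beta$, the candidate $\theta$ survives and has loss at most $t=19\varepsilon+5\eta_w\sqrt\Lambda+\eta_q$ against every other survivor. By the selection rule, the selected candidate also has loss at most $t$ against every other survivor. Theorem 3.2 gives $\operatorname{err}(\hat R,q(\mu))\le4t/\alpha$.

Finally, (2.1) gives $R-q(\mu)=\mathbb P[w^*\delta_q]$, so $\operatorname{err}(q(\mu),R)\le2\eta_q$. The triangle inequality completes the proof. $\square$

### B.3. Proof of Corollary 4.1

Let $h(z)$ be the conditional probability that a transition $z$ is reactive. Then $w^*h$ is the density of $d^{\rm re}$.

Fix $x\in\mathcal X_j$ and $y\in D_j$. Run the target from $s'$ until it first enters a core or is absorbed. The expected reward until then is at most $B$. The value at the endpoint differs from $Q(y)$ by at most $B$ if the endpoint lies in $D_j$, and by at most $KR$ otherwise. Thus
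$$r+|Q'-Q(y)|\le\chi(z):=3B+KR\,h(z).$$
The Bellman equation gives $u_Q\le\mathrm E(\chi\mid x)$. Hence
$$r+|\delta_Q|+u_Q\le2\chi+2\,\mathrm E(\chi\mid x).$$
By Jensen's inequality and condition 3,
$$\|w^*(r+|\delta_Q|+u_Q)\|_2\le4\|w^*\chi\|_2\le4\sqrt C\,(3B\tau+KRL).\qquad\square$$

### B.4. Proof of Theorem 4.2

Put
$$n=\lfloor\sqrt N\rfloor-1,\qquad \kappa=\min\Big\{\frac12,\frac{\ln(1+n/4)}m\Big\},\qquad p=\min\Big\{1,\frac{\sqrt{\Lambda\kappa}}{58\alpha}\Big\}.$$

*Construction.* We define models $0,1,\dots,n$. The states are $s_c,s_g,b_0,b_1$ and the contexts $\zeta\in\{-1,1\}^n$. Write $\zeta_0=0$. Let $\mu(s_c)=2\alpha$ and $\mu(s_g)=1-2\alpha$. The target always takes action $\mathsf e$, which has the following effects in model $i$.

- At $s_c$ the reward is $1$. The next state is a uniform context with probability $p$, and $\xi$ otherwise.
- At a context $\zeta$ the reward is Bernoulli with mean $1/(2+\zeta_i)$, and the episode ends.
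- At $s_g$ the reward is $0$. The next state is $b_0$ if $i=0$, and $b_1$ otherwise.
- At $b_0$ and $b_1$ the rewards are $R_0=1+p/2$ and $R_1=1+2p/3$ respectively, and the episode ends.

A second action $\mathsf o$ has reward $0$. From $s_g$ it leads to $b_0$, to $b_1$ or to a uniform context, each with probability $1/3$. Elsewhere it ends the episode.

The behavior policy takes $\mathsf e$ with probability one at $s_c,b_0,b_1$, with probability $1/(16m)$ at $s_g$, and with probability $\kappa(2+\zeta_i)/2$ at $\zeta$.

The return is $R_0$ in model $0$ and $R_1$ in the other models. Let the classes consist of the true weights and value functions of these $n+1$ models. Let the core be $\{(s_c,\mathsf e)\}$.

*Assumption 4.1.* The core is a single pair and yields expected reward $2\alpha\ge\alpha R$. This verifies the second condition.

For the first, note that $Q(s_c,\mathsf e)=Q(s_g,\mathsf e)=R$. Hence $Y=0$ at $(s_g,\mathsf e)$. At $(s_c,\mathsf e)$ we have $\nu=\alpha$, $w^*=2$ and $Y\le4$. At the state $b\in\{b_0,b_1\}$ that the target visits, $Y=w^*$ and $\nu(b,\mathsf e)\ge1/13$. At a context, $r+|\delta_Q|+u_Q\le4$, and
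$$d_{\pi_e}(\zeta,\mathsf e)=2\alpha p\,2^{-n},\qquad \nu(\zeta,\mathsf e)\ge2^{-n}\kappa/26 .$$
Adding these contributions gives
$$\mathbb PY^2\le4+13+1664\,\alpha^2p^2/\kappa\le\Lambda .$$

*Indistinguishability.* In each model $i\ge1$, redirect $(s_g,\mathsf e)$ to $b_0$. This changes the law of the data by at most $1/16$ in total variation. The models now differ only at contexts, and an episode visits at most one context.

At $\zeta$, the outcomes "$\mathsf e$ with reward 1", "$\mathsf e$ with reward 0" and "$\mathsf o$" have probabilities
$$\kappa/2,\qquad \kappa(1+\zeta_i)/2,\qquad 1-\kappa-\kappa\zeta_i/2 .$$
Let $G_i$ be the likelihood ratio of one episode with respect to model $0$. Given a visit to $\zeta$,
$$\mathrm E_0(G_iG_j\mid\zeta)=1+\zeta_i\zeta_j\Big(\frac\kappa2+\frac{\kappa^2}{4(1-\kappa)}\Big).$$
Contexts are uniform, so $\mathrm E_0G_iG_j=1$ for $i\ne j$, and $\mathrm E_0G_i^2\le1+\kappa$. For $m$ episodes, the uniform mixture of the $n$ redirected models therefore has $\chi^2$-divergence at most $(e^{m\kappa}-1)/n\le1/4$ from model $0$.

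The original mixture is thus within $1/4+1/16<1/2$ of model $0$ in total variation. Since $\operatorname{err}(R_0,R_1)\ge p/10$, every estimator has error at least $p/20$ with probability at least $1/4$ in some model. Finally, $\ln(1+n/4)$ is at least a constant multiple of $\ln N$, and $p\ge1/4$ when $\kappa=1/2$. This gives the stated rate. $\square$

### B.5. Proof of Theorem 4.4

Take $\ell=\ln(5kN/\beta)$, $\vartheta=305\varepsilon$ and $\kappa=k\vartheta$. The claimed bound is $6\kappa$, so we may assume $\kappa<1/6$.

*The algorithm.* A candidate is now a tuple $(q,w^1,\dots,w^k)\in\mathcal Q\times\mathcal W^k$ with $q(y_j)>0$ for all $j$. Its $j$th entry is $(w^j,q,|q-q(y_j)|,1)$. The candidate survives if, for every $j$, this entry satisfies
$$\mathbb P_m\tilde Y^2\le3\Lambda,\qquad \mathbb P_m[\tilde Y\mathbf 1\{x=y_j\}]\ge1/2 .$$

For an ordered pair of candidates, define on $[0,\infty)$
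$$\psi(t)=t-\vartheta\sum_j\big(|t-q_1(y_j)|-q_1(y_j)\big),\qquad \varphi(t)=t+\vartheta\sum_j\big(|t-q_2(y_j)|-q_2(y_j)\big).$$
The function $\psi$ is concave, $\varphi$ is convex, and both vanish at $0$. Their slopes $\dot\psi$ and $\dot\varphi$, computed with $\operatorname{sign}0=0$, lie in $[1-\kappa,1+\kappa]$. Let
$$\rho=\max_j\frac{\varphi(q_2(y_j))}{\psi(q_1(y_j))},$$
and let $j$ be the first maximizing index. The pair is compared only if $\rho\ge(1+2\kappa)/(1-2\kappa)$.

In that case we use the two $j$th entries, after dividing both the weight and the scale of the first by $\rho$. This leaves $Y_1$ unchanged and gives $\sigma_1=1/\rho$ and $\sigma_2=1$. With $A=\{\varphi(q_2)\ge\rho\psi(q_1)\}$, set
$$\Delta=\tfrac12\big(\varphi(q_2)-\rho\psi(q_1)\big)_+,\qquad \lambda_1=\tfrac\rho2\dot\psi(q_1)\mathbf 1_A,\qquad \lambda_2=-\tfrac12\dot\varphi(q_2)\mathbf 1_A .$$
Let $g=\frac\vartheta4\tilde Y_{i_*}\mathbf 1\{x=y_j\}$, where $i_*$ is the entry with the smaller weight at $y_j$. As before, select the survivor whose largest loss against other survivors is smallest, with $\max\emptyset=-\infty$.

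*These functions form a comparison.* Condition (3.1) follows from the slope bounds and the equality $\varphi(q_2(y_j))=\rho\psi(q_1(y_j))$.

On $A$, Jensen's inequality gives
$$2(\Delta'-\Delta+\lambda_1\delta_1+\lambda_2\delta_2)\ge\big(\rho\dot\psi(q_1)-\dot\varphi(q_2)\big)r+\rho J_1+J_2,$$
where
$$J_1=\psi(q_1)+\dot\psi(q_1)(q_1'-q_1)-\psi(q_1'),\qquad J_2=\varphi(q_2')-\varphi(q_2)-\dot\varphi(q_2)(q_2'-q_2).$$
Both $J_1$ and $J_2$ are nonnegative. The coefficient of $r$ is at least
$$\rho(1-\kappa)-(1+\kappa)\ge\kappa(\rho+1)\ge\vartheta(\rho+1).$$
So $\Delta'-\Delta+\lambda_1\delta_1+\lambda_2\delta_2$ is nonnegative on $A$. Outside $A$ it equals $\Delta'\ge0$.

At $x=y_j\in A$, the kinks of $\psi$ and $\varphi$ give $J_i\ge\vartheta|q_i'-q_i|$. Since $r+|q_i'-q_i|\ge(r+|\delta_i|)/2$, we obtain at this pair
$$\Delta'-\Delta+\lambda_1\delta_1+\lambda_2\delta_2\ge\frac\vartheta4\sum_{i=1}^2\frac{r+|\delta_i|}{\sigma_i} .$$
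Also $u_i(y_j)=0$, so $\tilde w_i(y_j)=w_i(y_j)$. Multiplying by $v$ proves (3.2). By Theorem 3.1, two survivors that are compared satisfy
$$\hat L_1+\hat L_2\ge\vartheta/8>38\varepsilon. \tag{B.3}$$

*The true candidate has small losses.* By the choice of $\rho$, the function $\Delta$ vanishes at every landmark, and so do $f_1$ and $f_2$. Hence $f_i(\mu)=0$. Telescoping along an excursion gives $\mathbb P[w^j(f_i'-f_i)]=0$ for any multiple $w^j$ of the true excursion density. Thus the true candidate satisfies (B.2) with $\eta_w=\eta_q=0$ in either position.

A comparison involving the true candidate is determined by the order, the opponent's value function and one of the opponent's weights. There are at most $2N$ such comparisons, and at most $kN$ distinct entries before rescaling. Apply Lemmas B.1 and B.2 to these at most $2N+kN+2k\le5kN$ events. With probability at least $1-\beta$, the true candidate survives and all its losses against survivors are at most $19\varepsilon$. The same bound then holds for the selected candidate.

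By (B.3), these two candidates are not compared in either order. For every $j$, both $\hat q(y_j)/Q(y_j)$ and its reciprocal are therefore at most
$$\frac{(1+\kappa)(1+2\kappa)}{(1-\kappa)(1-2\kappa)} .$$
This gives $\operatorname{err}(\hat q(y_j),Q(y_j))\le6\kappa$. The first inequality of the theorem follows by averaging over the initial landmark. $\square$

## Appendix C. Proof of Theorem 6.1

(1) Flow conservation gives $d_{\pi_e}(j,\mathsf e)=p^{j-n}$. The target must pass through $j$ before absorption, so $u_Q(j,\mathsf e)$ is the expected time to reach $j$ from $0$:
$$u_Q(j,\mathsf e)=\frac{p^{-j}-1}{1-p}.$$
At this pair, $\delta_Q$ equals $1-p^{-j-1}$ or $1+u_Q$. Hence $r+|\delta_Q|+u_Q\le6p^{-j}$.

Since $\nu(j,\mathsf e)\ge1/(8n)$ and $R\ge p^{-n}$, each level contributes at most $288n$ to $\mathbb PY^2$. The core yields expected reward $p^{-n}\ge(1-p)R\ge R/3$.

(2) Compare $p=1/2$ with $p=(1+\epsilon/n)/2$. At $p=1/2$, the last term of $\sum_{i\le n}p^{-i}$ is at least half of the sum. Passing to the larger $p$ divides this term by at least $1+\epsilon$ and decreases the other terms. The two returns are therefore at relative distance at least $\epsilon/(2+2\epsilon)\ge3\epsilon/8$.

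Each transition contributes at most $(\epsilon/n)^2$ to the Kullback–Leibler divergence of the second model from the first. The total is at most $2m\epsilon^2/n^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, and the claim follows.

(3) The zero weight has MWLA objective at most $2R$. It suffices to show that
$$X=\mathbb P_m[w^*(q'-q)]+R,\qquad q=R\mathbf 1\{s=0\},$$
lies outside $[-2R,2R]$ with probability at least $1/2$.

Let $J$ count the episodes whose first two pairs are both $(0,\mathsf e)$. It is binomial with parameters $m$ and $1/8$. Condition on all the data except the final states of these $J$ episodes. Then $X$ is an affine function of a $\mathrm{Bin}(J,1/2)$ variable. Its spacing is $Rw^*(0,\mathsf e)/(2m)$, which is at least $R\tau/(2m)$ because $\nu(0,\mathsf e)\le1/2$.

The interval $[-2R,2R]$ thus contains at most $1+8m/\tau$ possible values of $X$. Each has conditional probability at most $(J+1)^{-1/2}$. Since $\mathrm E(J+1)^{-1}\le8/m$, Jensen's inequality gives
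$$\Pr(|X|\le2R)\le\sqrt{8/m}+\sqrt{512\,m}/\tau\le1/2$$
throughout the stated range of $m$. $\square$
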